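# Linear Convergence of Damped Overlapping Domain Decomposition Methods for the Rudin–Osher–Fatemi Model at Almost Every Gray Level of a Lipschitz Image and for Generic Smooth Images

Claude

*Autonomous unpublished manuscript*

**Abstract.** The parallel and successive subspace correction (PSC and SSC) algorithms of Chang, Tai, Wang, and Yang solve the dual Rudin–Osher–Fatemi (ROF) model with error $O(n^{-1/2})$ after $n$ iterations. We ask where in the image, and for which images, the convergence is really sublinear. We work in the continuum, on a rectangle, with exact local solves. For every Lipschitz image, PSC and damped SSC converge linearly at almost every gray level, and at almost every point where the restored image has nonzero gradient. The rate depends on the level or the point. For an open and dense set of images in $C^\ell$, $1\le \ell\le\infty$, both algorithms, including undamped SSC, reduce the whole energy error by a fixed factor in every iteration. A smooth example shows that this last conclusion cannot hold for all images.

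**Key words.** Rudin–Osher–Fatemi model, dual formulation, overlapping domain decomposition, level sets, staircasing, linear convergence

**AMS subject classifications.** 68U10, 65M55, 49Q20

## 1. Introduction

Given a noisy image $g$ on an open rectangle $\Omega\subset\mathbb R^2$ and a weight $\lambda>0$, the Rudin–Osher–Fatemi (ROF) model [20] defines the restored image $u^*$ as the solution of

$$\min_{u\in BV(\Omega)}\Big\{\lambda\int_\Omega|Du|+\frac12\|u-g\|_{L^2(\Omega)}^2\Big\}.\tag{1.1}$$

By duality (cf. [3]), $u^*=g-\lambda\operatorname{div}\mathbf p^*$, where $\mathbf p^*$ solves

$$\min_{\mathbf p\in K}\Big\{D(\mathbf p):=\int_\Omega(\lambda\operatorname{div}\mathbf p-g)^2\Big\},\qquad K:=\{\mathbf p\in H_0(\operatorname{div};\Omega):|\mathbf p|\le1\}.\tag{1.2}$$

Here $|\cdot|$ is the Euclidean norm, and the fields in $H_0(\operatorname{div};\Omega)$ have zero normal trace.

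The earlier work on domain decomposition methods (DDMs) that bears on this paper falls into three groups.

- *Primal decompositions.* Subspace correction can be applied directly to (1.1), as in [8], but such methods may miss the minimizer [14].
- *Dual decompositions.* Chang, Tai, Wang, and Yang [5] split $K$ by a partition of unity. They proved that the energy error of the resulting overlapping DDMs is $O(1/n)$, so that the image error is $O(n^{-1/2})$. Hilb and Langer [10] obtained the same order for more general models and inexact local solves. Park [18] showed that an additive Schwarz method converges linearly down to a threshold determined by the overlap. For nonoverlapping discrete methods, see [11] and the $O(1/n^2)$ scheme of [15].
- *Criteria for linear convergence.* Constraint decomposition converges linearly for strongly convex energies under a stable decomposition assumption [21]. Conversely, a contraction that is uniform over all right-hand sides forces strong convexity modulo the kernel [19]. Related schemes on finite graphs converge linearly, with a factor that deteriorates as the graph grows [17].

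Remark 4.1 of [5] describes a fast initial phase followed by stagnation. The estimates above concern the total energy, so they do not say which part of the image stagnates, or whether stagnation is typical. We answer both questions for the algorithms of [5] with exact local solves.

If $g$ is Lipschitz, the damped algorithms converge linearly at almost every point of $\{\nabla u^*\ne0\}$. Slow convergence is therefore confined, up to a null set, to the region where $\nabla u^*=0$, which contains the flat zones created by staircasing [12]. If $g$ belongs to a certain open and dense subset of $C^\ell(\overline\Omega)$, the convergence is linear in $L^2(\Omega)$, with or without damping of SSC. To our knowledge, only sublinear rates were previously available for these algorithms in the continuum.

There are two difficulties. The first is that a slow region might pollute the others. We show that every local solve decreases a separate error for each gray level. This is a local version of the known fact that the ROF solution minimizes all convex integral functionals on the dual feasible set (cf. [9, 13]). The second difficulty is that a fixed partition of unity glues local solutions at a cost linear in their mismatch, which yields only the rate of [5]. We glue their level sets at a quadratic cost.

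Section 2 recalls the algorithms. Section 3 states and proves the convergence results. Section 4 contains the example, and section 5 concludes.

## 2. Overlapping domain decomposition algorithms

After replacing $g$ by $g/\lambda$, we assume from now on that $\lambda=1$. The image $g$ is always Lipschitz. We write $\|\cdot\|$ for the $L^2$-norm and $\operatorname{osc}g=\max g-\min g$. Sets that differ by a null set are identified.

### 2.1. A general setup

As in [5], let $\Omega=\bigcup_{j=1}^{M_c}\Omega_j$, where $\Omega_j$ is the union of the subdomains of color $j$. The partition of unity functions (PUFs) are Lipschitz and satisfy

$$\theta_j\ge0,\qquad\sum_{j=1}^{M_c}\theta_j=1,\qquad\operatorname{supp}\theta_j\subset\overline\Omega_j,\qquad\|\nabla\theta_j\|_\infty\le C_0/\delta,\tag{2.1}$$

where $\delta$ is the overlapping size. Then $K=K_1+\dots+K_{M_c}$, where $K_j=\{\mathbf q\in H_0(\operatorname{div};\Omega):|\mathbf q|\le\theta_j\}$.

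### 2.2. The two algorithms

Both algorithms start from an arbitrary $\mathbf p^0\in K$. When a local problem has several solutions, any of them may be chosen.

**Algorithm I (PSC).** Fix $\alpha\in(0,M_c^{-1}]$. For $n\ge0$, compute

$$\hat{\mathbf q}_j^n\in\arg\min_{\mathbf q\in K_j}D\Big(\mathbf q+\sum_{i\ne j}\theta_i\mathbf p^n\Big),\qquad\mathbf p^{n+1}=(1-\alpha)\mathbf p^n+\alpha\sum_j\hat{\mathbf q}_j^n.$$

**Algorithm II (SSC).** Fix $\hat\alpha\in(0,1]$. For $n\ge0$ and $j=1,\dots,M_c$, compute

$$\hat{\mathbf q}_j^n\in\arg\min_{\mathbf q\in K_j}D\Big(\mathbf q+\sum_{i<j}\mathbf q_i^n+\sum_{i>j}\theta_i\mathbf p^n\Big),\qquad\mathbf q_j^n=(1-\hat\alpha)\theta_j\mathbf p^n+\hat\alpha\hat{\mathbf q}_j^n,$$

and set $\mathbf p^{n+1}=\sum_j\mathbf q_j^n$.

By the *damped algorithms* we mean Algorithm I, and Algorithm II with $\hat\alpha<1$. Put $u^n=g-\operatorname{div}\mathbf p^n$ and $\zeta^n=D(\mathbf p^n)-D(\mathbf p^*)=\|u^n\|^2-\|u^*\|^2$. The iterates stay in $K$, and the optimality of $\mathbf p^*$ gives

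$$\|u^n-u^*\|^2\le\zeta^n.\tag{2.2}$$

### 2.3. Level sets and reflection

Let $P(E)$ be the perimeter of $E$ relative to $\Omega$, and define

$$F_\tau(E)=P(E)+\int_E(\tau-g),\qquad E_\tau^-=\{u^*>\tau\},\qquad E_\tau^+=\{u^*\ge\tau\}.$$

For every $\tau\in\mathbb R$, the sets $E_\tau^-$ and $E_\tau^+$ are the smallest and the largest minimizer of $F_\tau$. The map $g\mapsto u^*$ preserves order, so $\min g\le u^*\le\max g$ (see [4]).

Even reflection in the sides of $\Omega$ extends functions to a flat torus $\mathbb T$ made of four copies of $\Omega$. It creates no variation on the mirror lines. A field in $H_0(\operatorname{div};\Omega)$ extends to $H(\operatorname{div};\mathbb T)$ when its normal component is reflected oddly. On $\mathbb T$ the solution map preserves order and commutes with translations and with the addition of constants. Hence $u^*$ is Lipschitz (cf. [2]).

For a Lipschitz weight $\chi\ge0$ and $v\in L^2$, we understand $\int\chi|Dv|$ as an integral over $\{\chi>0\}$. It is infinite unless $v$ is locally of bounded variation there. We have

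$$\int\chi|Dv|=\sup\Big\{\int v\operatorname{div}\mathbf q:\ \mathbf q\in H_0(\operatorname{div};\Omega),\ |\mathbf q|\le\chi\Big\},\tag{2.3}$$

and likewise on $\mathbb T$. Indeed, smooth fields with compact support in $\{\chi>0\}$ give "$\le$". For the converse, reflect and multiply $\mathbf q$ by $\eta_k=\min\{1,(k\chi-1)_+\}$. Mollifying $v$ shows that $\int v\operatorname{div}(\eta_k\mathbf q)\le\int\chi|Dv|$. Since $|\mathbf q\cdot\nabla\eta_k|\le2|\nabla\chi|1_{\{0<\chi<2/k\}}$, we have $\eta_k\mathbf q\to\mathbf q$ in $H(\operatorname{div})$.

## 3. Analysis of the convergence rate

We state three theorems, establish the lemmas on which the first two rest, and then give the proofs.

### 3.1. Main results

For $L\ge1$, consider the gray levels near which the histogram of $u^*$ is not concentrated:

$$T_L=\big\{t\in\mathbb R:\ |\{|u^*-t|\le r\}|\le Lr\ \text{ for all }r>0\big\}.$$

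The Hardy–Littlewood maximal inequality gives

$$|\mathbb R\setminus T_L|\le6|\Omega|/L.\tag{3.1}$$

In particular, almost every level belongs to some $T_L$.

**Theorem 3.1.** *Let $g$ be Lipschitz, and let $\{u^n\}$ be generated by Algorithm I, or by Algorithm II with $\hat\alpha<1$. There is $c_0>0$, depending only on $\Omega$, $\operatorname{Lip}g$, $M_c$, $C_0/\delta$, and the relaxation parameter, with the following property. For $L\ge1$, put $s_n=4(\zeta^0)^{1/3}\exp(-c_0n/L^2)$. Then, for all $n\ge0$,*

$$|\{u^n>t\}\triangle\{u^*>t\}|\le30Ls_n\qquad\text{for all }t\in T_L,\tag{3.2}$$

$$\int_{\{u^*\in T_L\}}|u^n-u^*|\le7Ls_n(s_n+2\operatorname{osc}g).\tag{3.3}$$

*Moreover, for almost every $x$ with $\nabla u^*(x)\ne0$,*

$$\limsup_{n\to\infty}|u^n(x)-u^*(x)|^{1/n}<1.\tag{3.4}$$

The theorem assumes nothing about the flat zones. To include them, we call $g$ *regular* if there are $L\ge1$ and finitely many levels $t_i$ such that the following two conditions hold.

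**(R1)** $|\{u^*\in B\}|\le L|B|$ for every Borel set $B\subset\mathbb R$ that contains no $t_i$.

**(R2)** With $v_i^\pm=|E_{t_i}^\pm|$, every set $E$ with $v_i^-<|E|<v_i^+$ satisfies

$$\min\{|E|-v_i^-,\ v_i^+-|E|\}^2\le L\big(F_{t_i}(E)-\min F_{t_i}\big).$$

Neither condition involves the decomposition.

**Theorem 3.2.** *Let $g$ be Lipschitz and regular. For Algorithm I, and for Algorithm II with any $\hat\alpha\in(0,1]$, there is $\gamma<1$, independent of $\mathbf p^0$ and of the choice of local solutions, such that*

$$\zeta^{n+1}\le\gamma\zeta^n,\qquad\|u^n-u^*\|^2\le\gamma^n\zeta^0\qquad\text{for all }n\ge0.\tag{3.5}$$

**Theorem 3.3.** *For $1\le\ell\le\infty$, the regular images contain an open and dense subset of $C^\ell(\overline\Omega)$.*

*Remark 3.1.* Damping enters the proof of Theorem 3.1 only through (3.9) below. For $\hat\alpha=1$ we have only the integrated estimate (3.10), which suffices for Theorem 3.2.

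### 3.2. Useful lemmas

In this subsection and the next, constants depend only on the quantities listed in Theorem 3.1. Define the error at gray level $\tau$ by

$$m_n(\tau)=\Psi_\tau(u^n)-\Psi_\tau(u^*),\qquad\Psi_\tau(v)=\int(v-\tau)_+.$$

Fix $n$ and $\tau$, and write $\mathbf p=\mathbf p^n$, $u=u^n$, and $U=\{u>\tau\}$. For a Lipschitz weight $\chi\ge0$, put

$$G(E;\chi)=\int\chi|D1_E|-\int_E\operatorname{div}(\chi\mathbf p),\qquad\Phi(E;\chi)=G(E;\chi)+\int_{E\triangle U}\chi|u-\tau|.$$

Both quantities are nonnegative by (2.3). They are additive in $\chi$, and hence monotone in $\chi$. Since $\operatorname{div}\mathbf p=g-u$,

$$\Phi(E;\chi)=\int\chi|D1_E|-\int_E\nabla\chi\cdot\mathbf p+\int_E\chi(\tau-g)+\int\chi(u-\tau)_+.\tag{3.6}$$

In particular, $\Phi(E):=\Phi(E;1)=F_\tau(E)+\Psi_\tau(u)$.

Let $w_j$ be the image that enters the $j$th local problem, and let $u_j=w_j-\operatorname{div}(\hat{\mathbf q}_j^n-\theta_j\mathbf p)$ be the image that this problem produces. In Algorithm I, $w_j=u$. In Algorithm II, $w_1=u$, $w_{j+1}=(1-\hat\alpha)w_j+\hat\alpha u_j$, and $w_{M_c+1}=u^{n+1}$. Set

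$$E_j=\{u_j>\tau\},\quad A=\bigcup_j(E_j\triangle U),\quad a_n(\tau)=|A|,\quad\varepsilon_n(\tau)=\sum_jG(E_j;\theta_j)+\int_A|u-\tau|.$$

We omit $n$ and $\tau$ when they are fixed.

**Lemma 3.4.** *For every $\tau$,*

$$m_n(\tau)=\min_E\Phi(E)\ge\int_{E_\tau^-\triangle U}|u-\tau|.\tag{3.7}$$

*Furthermore,*

$$0\le m_{n+1}\le m_n,\qquad\int_{\mathbb R}m_n\,d\tau=\zeta^n/2.\tag{3.8}$$

*The damped algorithms satisfy*

$$\varepsilon_n(\tau)\le C\big(m_n(\tau)-m_{n+1}(\tau)\big)\quad\text{for a.e. }\tau,\tag{3.9}$$

*and in all cases*

$$\int_{\mathbb R}\varepsilon_n\,d\tau\le C(\zeta^n-\zeta^{n+1}).\tag{3.10}$$

*Proof.* By optimality, $\hat{\mathbf q}_j^n$ maximizes $\int u_j\operatorname{div}\mathbf q$ over $K_j$. Thus (2.3) gives $\int u_j\operatorname{div}\hat{\mathbf q}_j^n=\int\theta_j|Du_j|$. Write both sides as integrals over $\tau$, using the layer-cake and coarea formulas. For every $\tau$ we have $\int_{E_j}\operatorname{div}\hat{\mathbf q}_j^n\le\int\theta_j|D1_{E_j}|$, so equality holds for almost every $\tau$. For these levels, $\Psi_\tau(u_j)=\int_{E_j}(w_j-\tau)-G(E_j;\theta_j)$, that is,

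$$e_j(\tau):=\Psi_\tau(w_j)-\Psi_\tau(u_j)=G(E_j;\theta_j)+\int_{E_j\triangle\{w_j>\tau\}}|w_j-\tau|.\tag{3.11}$$

The same argument for the global problem gives $P(E_\tau^-)=\int_{E_\tau^-}\operatorname{div}\mathbf p^*$ for almost every $\tau$. Hence $\min F_\tau=-\Psi_\tau(u^*)$, first almost everywhere and then everywhere by continuity. This proves (3.7).

The convexity of $\Psi_\tau$ gives $m_n-m_{n+1}\ge\alpha\sum_je_j$ for Algorithm I, and the same inequality with $\hat\alpha$ for Algorithm II. Since $u^n$ and $u^*$ have equal means, integration in $\tau$ completes the proof of (3.8).

For Algorithm I, (3.9) now follows from (3.11). For Algorithm II, take $x\in A$, and let $i$ be the first index with $x\in E_i\triangle U$. The values $u(x),u_1(x),\dots,u_{i-1}(x)$ lie on the same side of $\tau$. Therefore $x\in E_i\triangle\{w_i>\tau\}$ and

$$|w_i(x)-\tau|\ge(1-\hat\alpha)^{i-1}|u(x)-\tau|.$$

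This proves (3.9) when $\hat\alpha<1$.

Finally, the last term in (3.11) has $\tau$-integral $\frac12\|u_j-w_j\|^2$. The $\tau$-integral of $\int_A|u-\tau|$ is at most $\frac12\sum_j\|u_j-u\|^2$. As $\|u_j-u\|\le\sum_{i\le j}\|u_i-w_i\|$, we obtain (3.10). ∎

The next lemma is the main step. The obvious gluing $\sum_j\theta_j1_{E_j}$ would give $a$ in place of $a^2$.

**Lemma 3.5.** *There is $C_1\ge1$ such that, whenever $\varepsilon<\infty$, some set $E\subset\Omega$ satisfies*

$$\Phi(E)\le C_1(\varepsilon+a^2),\qquad|E\triangle U|\le C_1(1+\varepsilon)a.\tag{3.12}$$

*Proof.* We reflect all objects to $\mathbb T$, which multiplies $a$ and $\varepsilon$ by four. Put $c=1/M_c$ and $O_j=\{\theta_j>c/8\}$. Choose $\psi_j\in C_c^\infty(O_j;[0,1])$ with $\psi_j=1$ on $\{\theta_j\ge c/4\}$ and $|\nabla\psi_j|\le C$. Fix $h_0>0$, less than half the shorter side of $\Omega$, such that $h_0C_0/\delta\le c/8$ and $h_0\|\nabla\psi_j\|_\infty\le1/2$.

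*Step I. Translations have quadratic cost.* Let $\tilde\chi=\min\{1,8\theta_j/c\}$, so that $\Phi(E_j;\tilde\chi)\le8\varepsilon/c$. With this weight, the last two terms of (3.6) have sum at least $-C$. This is clear if $\tau\ge\min g$. Otherwise their sum is at least $\int\tilde\chi(u-g)=\int\nabla\tilde\chi\cdot\mathbf p$. Consequently,

$$P(E_j;O_j)\le C(1+\varepsilon).\tag{3.13}$$

We now compare two opposite deformations, a device used for jump sets in [22]. For $|y|\le h_0$, the map $X_y(x)=x+\psi_j(x)y$ is a diffeomorphism of $\mathbb T$ that equals the identity outside a compact subset of $O_j$. Put $E^y=X_y(E_j)$. By (3.6),

$$\Phi(E^y;\tilde\chi)=P(E^y;O_j)+\int_{E^y}(\tau-g)+\text{a term independent of }y.$$

If $\mathbf t$ is the unit tangent to the reduced boundary of $E_j$, then

$$P(E^y;O_j)=\int_{O_j}|\mathbf t+(\nabla\psi_j\cdot\mathbf t)y|\,|D1_{E_j}|,$$

and $|\mathbf t+z|+|\mathbf t-z|\le2+|z|^2$ for every vector $z$. A change of variables also gives

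$$\frac{d}{ds}\int_{E^{sy}}(\tau-g)=-\int(\tau-g\circ X_{sy})\,\psi_j\,y\cdot D1_{E_j}.$$

The right-hand side is Lipschitz in $s$ with constant $\operatorname{Lip}(g)|y|^2P(E_j;O_j)$. Hence

$$\Phi(E^y;\tilde\chi)+\Phi(E^{-y};\tilde\chi)\le2\Phi(E_j;\tilde\chi)+C|y|^2P(E_j;O_j).$$

Both terms on the left are nonnegative, and $E^y$ coincides with $E_j+y$ in $\{\theta_j>3c/8\}$. Thus every Lipschitz weight $0\le\chi\le1$ supported in $\{\theta_j\ge c/2\}$ satisfies

$$\Phi(E_j+y;\chi)\le C(\varepsilon+|y|^2),\qquad|y|\le h_0.\tag{3.14}$$

*Step II. A partition of unity that is locally constant where $A$ is thick.* Put $h=11C_0a/(c\delta)$, and assume until Step IV that $0<h\le h_0$. Let

$$Z=\{x:\ |A\cap B_h(x)|>\tfrac12|B_h|\}.$$

A maximal $2h$-separated subset of $Z$ has at most $2a/(\pi h^2)$ points. The open balls of radius $2h$ about these points cover $Z$. The function $\theta_j$ maps these balls into a union $S_j$ of intervals with

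$$|S_j|\le\frac{2a}{\pi h^2}\cdot\frac{4hC_0}{\delta}\le\frac c4.$$

Define

$$\beta_j(x)=\big|[c/2,\theta_j(x)]\setminus S_j\big|,\qquad\chi_j=\beta_j^2\Big/\sum_k\beta_k^2,$$

where $\beta_j(x)=0$ if $\theta_j(x)<c/2$. Each $\beta_j$ has Lipschitz constant at most $C_0/\delta$ and is constant on each of the balls. Since $\max_j\theta_j\ge c$, we have $\max_j\beta_j\ge c/4$. Therefore $\{\chi_j\}$ is a partition of unity with

$$\operatorname{supp}\chi_j\subset\{\theta_j\ge c/2\},\qquad|\nabla\chi_j|\le C\sqrt{\chi_j},\qquad\nabla\chi_j=0\ \text{ on }Z.\tag{3.15}$$

*Step III. Gluing.* Let $\rho=1_{B_h}/|B_h|$ and $v_j=\rho*1_{E_j}$. On $\operatorname{supp}\chi_j$, let $\omega_j=\rho*|D1_{E_j}|$. Put

$$V=\sum_j\chi_jv_j,\qquad\omega=\sum_j\chi_j\omega_j,\qquad\mathbf z=\sum_j\chi_j\nabla v_j,\qquad\mathbf b=\sum_{j,k}\chi_k(v_j-v_k)\nabla\chi_j.$$

Then $\nabla V=\mathbf z+\mathbf b$ and $|\mathbf z|\le\omega$.

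Since $E_j\triangle E_k\subset A$, we have $|v_j-v_k|\le\rho*1_A$. If $x\notin Z$ and $\chi_j(x)\chi_k(x)>0$, then $E_j\triangle E_k$ fills at most half of $B_h(x)$, and this ball lies in $O_j\cap O_k$. The relative isoperimetric inequality gives $|v_j-v_k|\le Ch(\omega_j+\omega_k)$ at $x$. Multiplying the two bounds and using (3.15), we find that almost everywhere

$$|\mathbf b|^2\le Ch\,\omega\,(\rho*1_A).\tag{3.16}$$

For a vector $\mathbf q$ with $|\mathbf q|\le1$, the parallelogram law gives $2-|\mathbf p+\mathbf q|\ge\frac14|\mathbf p-\mathbf q|^2$. Hence

$$(\mathbf p-\mathbf q)\cdot\mathbf z=2(\omega+\mathbf p\cdot\mathbf z)-\big(2\omega+(\mathbf p+\mathbf q)\cdot\mathbf z\big)\le2(\omega+\mathbf p\cdot\mathbf z)-\tfrac14\omega|\mathbf p-\mathbf q|^2.$$

By (3.16), $(\mathbf p-\mathbf q)\cdot\mathbf b\le\frac14\omega|\mathbf p-\mathbf q|^2+Ch\,\rho*1_A$. Adding these inequalities and maximizing over $\mathbf q$ yields

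$$|\nabla V|+\mathbf p\cdot\nabla V\le2(\omega+\mathbf p\cdot\mathbf z)+Ch\,\rho*1_A.\tag{3.17}$$

Extend $\Phi$ to functions $0\le V\le1$ by $\Phi(V)=\int|DV|+\int V(\tau-g)+\Psi_\tau(u)$. For our $V$, (3.17) and (3.14) give

$$\begin{aligned}\Phi(V)&=\int\big(|\nabla V|+\mathbf p\cdot\nabla V\big)+\int(1_U-V)(u-\tau)\\&\le2\sum_j\int\rho(y)\,\Phi(E_j+y;\chi_j)\,dy+Cha\le C(\varepsilon+a^2).\end{aligned}$$

By (3.13), also $\|V-1_U\|_{L^1}\le a+h\sum_jP(E_j;O_j)\le C(1+\varepsilon)a$.

*Step IV. Conclusion.* If $h=0$ or $h>h_0$, then $a\le Ca^2$. In this case, define $\chi_j$ with $S_j=\emptyset$ and take $V=\sum_j\chi_j1_{E_j}$. Since $|\sum_j1_{E_j}\nabla\chi_j|\le C1_A$, we have $\Phi(V)\le C(\varepsilon+a)$ and $\|V-1_U\|_{L^1}\le a$. So the two bounds of Step III hold in all cases.

By convexity, they remain true after averaging $V$ over the reflections and restricting it to $\Omega$. Now $\Phi(V)$ and $\|V-1_U\|_{L^1}$ are the averages over $s\in(0,1)$ of the nonnegative quantities $\Phi(\{V>s\})$ and $|\{V>s\}\triangle U|$. For some $s$, both quantities are at most three times their averages. We take $E=\{V>s\}$. ∎

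Fix $0<\kappa\le1/(2C_1)$. We call a level $\tau$ *slow* in iteration $n$ if $\varepsilon_n(\tau)<\kappa m_n(\tau)$. At such a level, the histogram of $u^n$ must be concentrated.

**Lemma 3.6.** *At a slow level we have $a>0$ and*

$$m\le2C_1a^2,\qquad\varepsilon\le a^2,\qquad|\{|u-\tau|\le2\kappa m/a\}|\ge a/2.\tag{3.18}$$

*Proof.* By (3.7) and (3.12), $0<m\le m/2+C_1a^2$. This gives $a>0$ and the first two inequalities. The third follows from Chebyshev's inequality on $A$, since $\int_A|u-\tau|<\kappa m$. ∎

### 3.3. Proof of Theorem 3.1

We may assume that $\zeta^0>0$. Fix $t\in T_L$. As in a Campanato iteration, we propagate the estimate

$$\int_{t-s}^{t+s}m_n\,d\tau\le s^3\tag{3.19}$$

to smaller and smaller $s$.

*Step I. Consequences of (3.19).* Let $R(\tau)$ be the difference between $\Psi_\tau(u^*)$ and its tangent line at $t$. Since $t\in T_L$, we have $0\le R(\tau)\le L(\tau-t)^2/2$. For $k\ge n$, the function $m_k+R$ is nonnegative and differs from $\Psi_\tau(u^k)$ by an affine function of $\tau$. It is therefore convex, and its second derivative is the histogram of $u^k$.

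By (3.8), its integral over $[t-s,t+s]$ is at most $\frac43Ls^3$. A convex function is bounded at the midpoint of an interval by its mean there, so $m_k+R\le3Ls^2$ on $[t-\frac34s,t+\frac34s]$. Its one-sided slopes at $t\pm s/2$ then have modulus at most $12Ls$. Thus, for all $k\ge n$,

$$m_k(\tau)\le3Ls^2\quad\text{if }|\tau-t|\le s/2,\qquad|\{|u^k-t|\le s/2\}|\le24Ls.\tag{3.20}$$

*Step II. Passing from $s$ to $s/4$.* Let $I=[t-s/4,t+s/4]$, $b=\sqrt{6C_1L}$, and $\kappa=(128\cdot192\,b^2L)^{-1}$. Let $k\ge n$. If $\tau\in I$ is slow in iteration $k$, then (3.18) and (3.20) give $m/a\le\sqrt{2C_1m}\le bs$. Using (3.18) once more,

$$m_k(\tau)\le2bs\,|\{|u^k-\tau|\le2\kappa bs\}|.$$

Since $2\kappa b\le1/4$, Fubini's theorem and (3.20) bound the integral of $m_k$ over the slow levels in $I$ by

$$2bs\cdot4\kappa bs\cdot24Ls=s^3/128.$$

At the other levels $m_k\le\varepsilon_k/\kappa$. Hence (3.9) yields

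$$\int_Im_k\le\frac C\kappa\int_I(m_k-m_{k+1})+\frac{s^3}{128}.$$

Sum over $n\le k<n+N$, where $N=\lceil128C/\kappa\rceil$, and use the monotonicity of $m_k$ in $k$. We get $\int_Im_{n+N}\le(s/4)^3$. This is (3.19) with $(n+N,s/4)$ in place of $(n,s)$. Note that $N\le C'L^2$.

*Step III. Conclusion.* By (3.8), estimate (3.19) holds for $n=0$ and $s=(\zeta^0)^{1/3}$. It therefore holds for every $n$ with $s=(\zeta^0)^{1/3}4^{-\lfloor n/N\rfloor}$. This $s$ is at most $s_n$ if $c_0=(\ln4)/C'$. From (3.7) and (3.20),

$$|\{u^n>t\}\triangle E_t^-|\le2m_n(t)/s+24Ls\le30Ls,$$

which proves (3.2).

On $W=\{|u^*-t|<s/2\}$ we have $|u^n-u^*|\le s+(u^n-t-s/2)_++(t-s/2-u^n)_+$. Applying (3.7) at the levels $t\pm s/2$ gives

$$\int_W|u^n-u^*|\le s|W|+m_n(t+s/2)+m_n(t-s/2)\le7Ls^2.$$

At most $1+2\operatorname{osc}g/s$ such sets, with $t\in T_L$, are needed to cover $\{u^*\in T_L\}$. This proves (3.3).

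By (3.3), the series $\sum_ne^{c_0n/(2L^2)}|u^n-u^*|$ is finite almost everywhere on $\{u^*\in T_L\}$. By (3.1), the levels outside $\bigcup_{L\in\mathbb N}T_L$ form a null set. The coarea formula shows that $\nabla u^*=0$ almost everywhere on its preimage, and (3.4) follows. ∎

### 3.4. Proof of Theorem 3.2

Constants may now also depend on $g$, but not on $n$, $\mathbf p^0$, or $\kappa$. We discard the levels $t_i$ with $v_i^-=v_i^+$. Since $u^*$ is continuous, the intervals $[v_i^-,v_i^+]$ are pairwise disjoint. Let $Y=(0,|\Omega|)\setminus\bigcup_i[v_i^-,v_i^+]$. For an area $v\in[0,|\Omega|]$, let $d(v)$ be its distance to $\mathbb R\setminus\bigcup_i(v_i^-,v_i^+)$.

Condition (R2) implies that, for all $E$ and $\tau$,

$$d(|E|)^2\le L\big(F_\tau(E)-\min F_\tau\big)\le L\,\Phi(E).\tag{3.21}$$

To see this, suppose that $|E|=\sigma v_i^++(1-\sigma)v_i^-$ with $0<\sigma<1$. The quantity $F_\tau(E)-\sigma F_\tau(E_{t_i}^+)-(1-\sigma)F_\tau(E_{t_i}^-)$ does not depend on $\tau$. It is at most $F_\tau(E)-\min F_\tau$, with equality at $\tau=t_i$.

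*Step I. The error as a function of area.* Let $u^\sharp$ and $u_*^\sharp$ be the decreasing rearrangements of $u=u^n$ and $u^*$ on $(0,|\Omega|)$. Put $H(v)=\int_0^v(u^\sharp-u_*^\sharp)$. For every $\tau$,

$$H(v)\ge\int_0^v(u^\sharp-\tau)-\Psi_\tau(u^*).\tag{3.22}$$

The choice $\tau=u^\sharp(v)$ gives $H(v)\ge m(\tau)\ge0$. Also $H(0)=H(|\Omega|)=0$. By (R1), the nonnegative measure $\mu=-Du_*^\sharp$ dominates $L^{-1}dv$ on $Y$. Integration by parts therefore gives

$$\zeta^n=\int(H')^2+2\int H\,d\mu\ge\int(H')^2+\frac2L\int_YH.\tag{3.23}$$

Define $f=H/(d+\sqrt H)$, with $f=0$ where $H=0$. We claim that

$$\int_0^{|\Omega|}f^2\,dv\le C\zeta^n.\tag{3.24}$$

On $Y$ we have $f^2=H$, and (3.23) applies. Next let $v_0$ be an endpoint of some $[v_i^-,v_i^+]$. The function $x\mapsto x/(d+\sqrt x)$ is increasing, with Lipschitz constant $1/d$. On the half of the interval adjacent to $v_0$, we thus have

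$$f(v)\le\frac{H(v_0)}{|v-v_0|+\sqrt{H(v_0)}}+\frac{|H(v)-H(v_0)|}{|v-v_0|}.$$

By Hardy's inequality, this half contributes at most $2H(v_0)^{3/2}+8\int(H')^2$.

It remains to bound $H(v_0)^{3/2}$ by $C\zeta^n$. If $v_0\in\{0,|\Omega|\}$, then $H(v_0)=0$. Otherwise $v_0$ is an endpoint of a component $Y_0$ of $Y$, and (3.23) yields

$$H(v_0)^{3/2}\le\inf_{Y_0}H^{3/2}+\frac32\int_{Y_0}\sqrt H\,|H'|\le C\big((\zeta^n)^{3/2}+\zeta^n\big).$$

This suffices when $\zeta^n\le1$. When $\zeta^n>1$, we use $H\le(|\Omega|\zeta^n)^{1/2}$ instead. So (3.24) holds.

*Step II. Slow levels carry a small part of the error.* Let $\tau$ be slow, and put $r=2\kappa m/a$. By (3.18), the set $\{v:|u^\sharp(v)-\tau|\le r\}$ is an interval of length at least $a/2$. Its closure contains $|U|$. Choose a subinterval $J$ of length $a/2$ whose closure still contains $|U|$.

Since $\varepsilon\le a^2\le|\Omega|^2$, the set $E$ of Lemma 3.5 satisfies $\Phi(E)\le2C_1a^2$ and $|E\triangle U|\le Ca$. By (3.21), $d\le Ca$ on $J$. By (3.22), $H\ge m-ra/2\ge m/2$ on $J$. Together with $m\le2C_1a^2$, these bounds give

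$$f\ge\frac{m/2}{Ca+\sqrt{m/2}}\ge\frac{m}{C_2a}\qquad\text{on }J.$$

Hence $r\le2\kappa C_2f$ on $J$, and

$$m(\tau)\le2C_2\int_Jf\le2C_2\int_0^{|\Omega|}f(v)\,1_{\{|u^\sharp(v)-\tau|\le2\kappa C_2f(v)\}}\,dv.$$

Integrating in $\tau$ and using (3.24), we obtain

$$\int_{\{\tau\text{ slow}\}}m\,d\tau\le8\kappa C_2^2\int f^2\le C\kappa\zeta^n.$$

Fix $\kappa$ so small that the right-hand side is at most $\zeta^n/4$. By (3.8) and (3.10),

$$\frac{\zeta^n}2\le\frac{\zeta^n}4+\frac1\kappa\int\varepsilon_n\,d\tau\le\frac{\zeta^n}4+\frac C\kappa(\zeta^n-\zeta^{n+1}).$$

This inequality and (2.2) prove (3.5). ∎

### 3.5. Proof of Theorem 3.3

We combine three established techniques: strict stability of prescribed curvature sets [1, 7], selection by penalization [6], and transversality as in [23].

A set $E\subset\mathbb T$ is a *$\Lambda$-minimizer* if $P(E)\le P(E')+\Lambda|E\triangle E'|$ for all $E'$. We use the following facts (see [16, Part III] and [1, section 4]). For fixed $\Lambda$, these sets have $C^1$ boundaries and form a compact family in $L^1$. If a sequence of them converges to a set with $C^2$ boundary, then their boundaries are eventually normal graphs over the limiting boundary, with heights tending to zero in $C^1$.

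A set with the same minimality property relative to $\Omega$ reflects to a $\Lambda$-minimizer. This applies to any minimizer $E$ of $F_t$. Its relative boundary $\Gamma$ has curvature $k=g-t$ and is therefore of class $C^2$. By symmetry, $\Gamma$ consists of finitely many disjoint closed curves and arcs, and the arcs meet $\partial\Omega$ orthogonally, away from the corners. Only bounded ranges of $t$ matter, since the minimizer is $\emptyset$ or $\Omega$ when $t\notin[\min g,\max g]$.

Let $g\in C^1(\overline\Omega)$, and let $\nu$ be the outer normal of $E$. For small $\xi\in C^1(\Gamma)$, let $E_\xi$ be the set bounded by $\{x+\xi(x)\nu(x)\}$. Up to a term independent of $\xi$,

$$F_\tau(E_\xi)=\int_\Gamma\Big(\sqrt{(1+k\xi)^2+(\xi')^2}+\int_0^\xi\big(\tau-g(x+r\nu)\big)(1+kr)\,dr\Big).\tag{3.25}$$

The Hessian at $\xi=0$, $\tau=t$ is the nonnegative form

$$Q(\xi)=\int_\Gamma\big((\xi')^2-(k^2+\partial_\nu g)\xi^2\big).$$

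We call $E$ *strictly stable* if $Q$ is positive definite on $H^1(\Gamma)$. This includes the case $\Gamma=\emptyset$. Let $\mathcal G$ be the set of $g\in C^1(\overline\Omega)$ for which every $F_t$ has at most two minimizers, all of them strictly stable.

*Step I. The set $\mathcal G$ is open.* At a strictly stable minimizer, $Q$ is coercive on $H^1(\Gamma)$. By continuity of its coefficients, the Hessian of (3.25) stays uniformly coercive on a small $C^1$-ball of heights, for all nearby levels and all images that are $C^1$-close to $g$. Each perturbed functional therefore has at most one minimizer in this ball. That minimizer is strictly stable, because definiteness of the Hessian at a critical point does not depend on the chart.

When images converge in $C^1$ and levels converge, the corresponding minimizers subconverge to minimizers of the limit problem. They then eventually lie in such balls. This proves that $\mathcal G$ is open.

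*Step II. Every $g\in\mathcal G$ is regular.* As $\tau\downarrow t$, the minimizers of $F_\tau$ converge to $E_t^-$. For $\tau$ slightly larger than $t$, the minimizer is thus a unique graph $\xi(\tau)$ over the boundary of $E_t^-$. Strong convexity gives $\|\xi(\tau)-\xi(\tau')\|_{H^1}\le C|\tau-\tau'|$. The same holds for $\tau\uparrow t$ with $E_t^+$. So $\tau\mapsto|\{u^*>\tau\}|$ is Lipschitz on an open interval on each side of every $t$. Compactness of $[\min g,\max g]$ gives (R1).

For (R2), put $d_i(v)=(\min\{v-v_i^-,v_i^+-v\})_+$. For $0<\eta\le1$, let $E^\eta$ minimize $F_{t_i}(E)-\eta\,d_i(|E|)^2$. These sets reflect to $\Lambda$-minimizers with a common $\Lambda$. Along a sequence $\eta\to0$, they converge to a minimizer of $F_{t_i}$, which must be $E_{t_i}^-$ or $E_{t_i}^+$. They are eventually graphs $\xi$ over its boundary, and then

$$F_{t_i}(E^\eta)-\min F_{t_i}\ge c\|\xi\|_{H^1}^2\ge c'd_i(|E^\eta|)^2.$$

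For such an $\eta\le c'$, the penalized minimum is at least $\min F_{t_i}$. This is (R2).

*Step III. Strict stability is dense.* Let $g$ be smooth. We consider perturbations $g+\sum_{i=1}^Nz_ih_i$ with smooth $h_i$ and small $z\in\mathbb R^N$. Fix a minimizer $E$ of $F_t$. The functional (3.25) is a sum over the components of $\Gamma$, and a component on which $Q$ is definite keeps this property under perturbation.

Let $\Gamma'$ be any other component. The kernel of $Q$ on $\Gamma'$ is a first eigenspace, so it is spanned by a positive function $\varphi$. We apply the implicit function theorem in $C^2(\Gamma')$, with Neumann conditions if $\Gamma'$ is an arc. It gives a unique small height $\xi(\sigma,\tau,z)\in\sigma\varphi+\varphi^\perp$ at which the first variation vanishes on $\varphi^\perp$. This height is smooth in all variables, and $\partial_\sigma\xi(0,t,0)=\varphi$. Let $\phi(\sigma,\tau,z)$ be the perturbed energy of $E_\xi$, where only $\Gamma'$ is moved.

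A nearby minimizer is $C^2$-close to $E$ by the curvature equation. Near $\Gamma'$ it is therefore given by $\xi(\sigma,\tau,z)$, where $\sigma$ is a local minimum point of $\phi(\cdot,\tau,z)$. The Hessian is positive definite on $\varphi^\perp$, and $\partial_\sigma\xi$ is orthogonal to $\varphi^\perp$ with respect to it. So definiteness on this component can fail only if $\phi_{\sigma\sigma}=0$. At a local minimum, this forces

$$\phi_\sigma=\phi_{\sigma\sigma}=\phi_{\sigma\sigma\sigma}=0.\tag{3.26}$$

Since $\varphi>0$, the curves $\xi(\sigma,t,0)$ foliate a neighborhood of $\Gamma'$ in $\overline\Omega$, and $\sigma$ is a smooth function there. Take $h_i=\sigma^{i-1}$ near $\Gamma'$ for $i=1,2,3$. Then

$$\partial_{z_i}\phi(\sigma,t,0)=-\int_{E_{\xi(\sigma,t,0)}}h_i=\text{const}-c_i\sigma^i+O(\sigma^{i+1}),\qquad c_i>0.$$

Thus the three functions in (3.26) have a $z$-derivative of rank three on a closed box of values $(\sigma,\tau)$ about $(0,t)$, at $z=0$.

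The pairs $(t,E)$ with $t$ in a compact range and $E$ minimizing $F_t$ form a compact set. Cover it by finitely many of these neighborhoods, and include all their functions $h_i$ in the family. For small $z$, the neighborhoods contain all minimizing pairs, and the rank remains three. Each system (3.26) then defines a manifold of dimension $N-1$ in the variables $(\sigma,\tau,z)$. Its projection to $\mathbb R^N$ is a null set. Hence, for almost every small $z$, all minimizers at all levels are strictly stable.

*Step IV. Removing third minimizers.* Now let $g$ be smooth, with all minimizers strictly stable. By the local uniqueness in Steps I and II, each level has finitely many minimizers, and only finitely many levels have more than one. After a small perturbation, three distinct minimizers at one level must lie near three distinct minimizers $E^1,E^2,E^3$ of some $F_t$. There are finitely many such triples.

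The local minimum values $f_l(\tau,z)$ near $E^l$ are smooth, with $\partial_{z_i}f_l(t,0)=-\int_{E^l}h_i$. Three distinct indicator functions are never collinear. We can therefore choose the $h_i$ so that, for every triple, $(f_1-f_2,f_1-f_3)$ has a $z$-derivative of rank two near $(t,0)$. The set $\{f_1=f_2=f_3\}$ has dimension $N-1$ and again projects to a null set. Almost every small perturbation thus belongs to $\mathcal G$. Since smooth images are dense in $C^\ell(\overline\Omega)$, the theorem follows. ∎

## 4. An example

We show that smoothness cannot replace regularity in Theorem 3.2. Take polar coordinates $(r,\vartheta)$ such that $\mathcal A=\{r_1\le r\le r_2\}\subset\Omega$. Assume that the subdomains have diameter less than $r_1$, and that those of one color have disjoint closures. Then there are smooth functions $\vartheta_j$ with $\nabla\vartheta_j=\mathbf e_\vartheta/r$ on $\overline\Omega_j\cap\mathcal A$.

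Let $0\le\psi\le1$ be smooth and radial, with compact support in $\Omega\setminus\{r=0\}$ and $\psi=1$ on $\mathcal A$. Put $g=\operatorname{div}(\psi\mathbf e_r)$, so that $u^*=0$.

**Proposition 4.1.** *For this image and either algorithm, there is $c>0$ such that, for every $n\ge1$, some $\mathbf p^0\in K$ gives $\zeta^n\ge c\,\zeta^0>0$.*

*Proof.* Fix a nonzero $\beta\in C_c^\infty((r_1,r_2);[0,1])$, and let $S(\mathbf p)=\int\beta(r)\,\mathbf p\cdot\mathbf e_\vartheta/r$. For $\mathbf p\in K$, test $u=\operatorname{div}(\psi\mathbf e_r-\mathbf p)$ with $\min\{\max\{r,r_1\},r_2\}$. Since $(\mathbf p\cdot\mathbf e_\vartheta)^2\le2(1-\mathbf p\cdot\mathbf e_r)$, we get

$$\int_{\mathcal A}(1-\mathbf p\cdot\mathbf e_r)\le C\|u\|,\qquad S(\mathbf p)^2\le C\|u\|.\tag{4.1}$$

Suppose that $\mathbf p'\in K$ has image $u'$ and differs from $\mathbf p$ only in $\overline\Omega_j$. Integration by parts and (4.1) give

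$$|S(\mathbf p')-S(\mathbf p)|=\Big|\int\vartheta_j\big(\beta\operatorname{div}(\mathbf p'-\mathbf p)+\beta'\,(\mathbf p'-\mathbf p)\cdot\mathbf e_r\big)\Big|\le C(\|u\|+\|u'\|).$$

Local solves do not increase $\|u\|$, so $|S(\mathbf p^n)-S(\mathbf p^0)|\le Cn\|u^0\|$.

Take $\mathbf p^0=\psi\big(\cos(\eta\beta)\mathbf e_r+\sin(\eta\beta)\mathbf e_\vartheta\big)$ with $0<\eta\le1$. Then $0<\|u^0\|\le C\eta^2$ and $S(\mathbf p^0)\ge c_1\eta$. If $\eta$ is a small fixed multiple of $1/n$, then $S(\mathbf p^n)\ge c_1\eta/2$. By (4.1), $\|u^n\|\ge c_2\eta^2\ge c_3\|u^0\|$. ∎

## 5. Conclusion

We analyzed the overlapping DDMs of [5], with exact local solves, one gray level at a time. For Lipschitz images, the damped algorithms converge linearly at almost every level and almost everywhere on $\{\nabla u^*\ne0\}$. For generic smooth images, both algorithms contract the whole energy error, although this fails for some smooth images. We have not settled whether Theorem 3.1 holds for undamped SSC. Images with jumps and discretized problems are also not covered, because the gluing lemma uses the Lipschitz continuity of $g$ and arbitrarily small translations.
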